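# Entangling Capacity Governs the Zero-Filling Heuristic for Masked Low-Rank Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In masked low-rank approximation, a matrix $A$ is fitted only on the entries where a binary $n\times n$ mask $W$ equals $1$. The zero-filling heuristic returns a truncated SVD of $W\circ A$. Musco, Musco and Woodruff proved that with output rank $k\cdot 2^{R}$ it competes with rank $k$ up to additive error, where $R$ is the randomized communication complexity of $W$. They asked which measure of the mask characterizes the rank needed.

We answer this for the heuristic itself, in the squared Frobenius norm and under their two-sided error guarantee. The measure is the *entangling capacity* $E(W)$ of the sign pattern of $W$. A rank overhead of $2^{O((E(W)+1)/\epsilon)}$ always suffices. Conversely, for every mask, take the larger of the overheads of $W$ and its complement. Its logarithm, averaged over $\epsilon$, is at least $\Omega(E(W))-1$. This determines the average up to a factor $O(\log\log n)$ and an additive constant.

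For small fixed $\epsilon$, we deduce that the overhead of the disjointness mask is $2^{\Theta(\sqrt{\log n})}$. For $m$-dimensional banded masks of worst-case radius it is $2^{\Theta(\sqrt m)}$ in the $\ell_\infty$ metric and $2^{\Theta(m)}$ in the $\ell_1$ metric. We also give masks with constant overhead and communication complexity $\Omega(\log n)$, and masks of VC dimension $O(d)$ on which the heuristic needs rank $k^{\Omega(d/\log d)}$.

## 1 Introduction

A truncated singular value decomposition gives the best low-rank fit to all entries of a matrix. When some entries are missing or corrupted, the fit should be judged only on the others.

**Problem 1 (Masked Low-Rank Approximation).** Given $A\in\mathbb R^{n\times n}$, $W\in\{0,1\}^{n\times n}$ and $k$, find $L$ of rank at most $k$ minimizing $\mathrm{cost}(L)=\|W\circ(A-L)\|^2$.

Here $\circ$ is the entrywise product and $\|\cdot\|$ is the Frobenius norm. We write $\bar W=1-W$.

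*Zero-filling at rank $r$* outputs a best rank-$r$ approximation $Z$ of $W\circ A$. We ask how large $r$ must be to ensure

$$\mathrm{cost}(Z)\le \mathrm{cost}(L)+\epsilon\left(\|W\circ A\|^2+\|\bar W\circ L\|^2\right).\tag{1}$$

**Definition (Overhead).** For $0<\epsilon\le1$, let $\kappa_\epsilon(W)$ be the least integer $K\ge1$ such that (1) holds for all $k\ge1$, all $r\ge Kk$, all $A$, all $L$ of rank at most $k$, and all outputs $Z$. Let $\kappa^0_\epsilon(W)$ be the same quantity restricted to noiseless instances $A=L$. Let $\kappa^\pm_\epsilon(W)=\max\{\kappa_\epsilon(W),\kappa_\epsilon(\bar W)\}$.

Thus $\kappa^0_\epsilon\le\kappa_\epsilon\le\kappa^\pm_\epsilon\le n$, and all three are nonincreasing in $\epsilon$.

### 1.1 Existing Work

Musco, Musco and Woodruff [MMW21] proved that $\kappa^\pm_\epsilon(W)\le 2^{R_\epsilon(W)}$, where $R_\epsilon$ is public-coin communication complexity with error $\epsilon$. They state (1) for an optimal $L$, but their proof does not use optimality. One-sided protocols remove the term $\|\bar W\circ L\|^2$, and $2^{R_\epsilon}$ can be replaced by the public-coin partition number.

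Their lower bounds, like those of [HMRW14, CH25] for matrix completion, are conditional hardness results for specially constructed masks. They do not say what happens on a given mask.

Later work changes the algorithm or the output. The greedy method of [BRW21] gives additive error at rank $O(k/\epsilon^2)$ on any mask, provided $\|L\|=O(\|A\|)$. Woodruff and Yasuda [WY24] obtain relative error for weight matrices of low rank. We know of no earlier converse to the analysis of zero-filling that applies to every mask.

### 1.2 Our Contributions

We study the characterization question of [MMW21] for their algorithm:

> *Which property of $W$ determines the overhead of zero-filling?*

For $\|X\|=1$, let $H(X)=-\sum_i\sigma_i^2\ln\sigma_i^2$ be the entropy of the squared singular values of $X$. Define

$$E(W)=\max_{\|X\|=1}\ \big[H\big((2W-1)\circ X\big)-H(X)\big].$$

This is the largest entropy increase caused by negating the masked entries. If $X$ is read as a bipartite quantum state, $E(W)$ is the entangling capacity [BHLS03] of the phase gate of $W$, taken over real states and without ancillas. Our proofs need no quantum background.

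**Main Results.** The capacity gives an upper bound on the overhead, and also a lower bound for each individual mask.

**Theorem 1 (Entangling Capacity → Bicriteria Approximation).** For every $W$ and $0<\epsilon\le 1$,
$$\kappa^\pm_\epsilon(W)\le\left\lceil \exp\big(4(E(W)+55)/\epsilon\big)\right\rceil .$$

**Theorem 2 (Lower Bound for Every Mask).** There is an absolute constant $c>0$ such that for every $W$,
$$\int_0^1\ln\kappa^\pm_\epsilon(W)\,d\epsilon\ \ge\ cE(W)-1
\qquad\text{and}\qquad
\int_0^1\ln\kappa^0_{\delta^4}(W)\,d\delta\ \ge\ cE(W)-1 .$$

Use $\kappa^\pm_\epsilon\le n$ for $\epsilon\le1/\ln n$ and Theorem 1 for larger $\epsilon$. For $n\ge16$ this gives

$$\Omega(E(W)+1)\ \le\ 1+\int_0^1\ln\kappa^\pm_\epsilon(W)\,d\epsilon\ \le\ O\big((E(W)+1)\log\log n\big).$$

The second inequality of Theorem 2 involves only $W$, and only instances whose optimum is zero. It therefore limits both the one-sided and the two-sided guarantee of [MMW21].

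Our lower bounds are unconditional, but they concern zero-filling. They are not hardness results for other algorithms.

#### 1.2.1 Applications

The paper [MMW21] considers the disjointness mask and banded masks in one and two dimensions, and suggests extending the latter to higher dimensions.

The *disjointness mask* is indexed by subsets of $[m]$, so $n=2^m$, and is zero exactly on disjoint pairs. The *$\ell_1$ and $\ell_\infty$ bands* of integer radius $p$ are indexed by $[N]^m$, and are zero exactly on pairs at distance less than $p$.

**Theorem 3.** There are absolute constants $\epsilon_0>0$ and $m_0$ such that, for fixed $\epsilon\le\epsilon_0$ and all $m\ge m_0$, both $\kappa^0_\epsilon$ and $\kappa_\epsilon$ are:

1. $2^{\Theta(\sqrt m)}$ for the disjointness mask, and for the $\ell_\infty$ band with $2\le p<N$;
2. $2^{\Theta(m)}$ for the $\ell_1$ band with $m/2\le p<N$.

The implied constants depend only on $\epsilon$.

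The gap between the overhead and the communication bound can be a power of $n$, even when the overhead is constant.

**Theorem 4.** Suppose $W$ has no $2\times2$ all-zero submatrix. Then zero-filling at any rank $r\ge768k/\epsilon^2$ satisfies (1) without the term $\|\bar W\circ L\|^2$, and $E(W)=O(1)$. If $\bar W$ is the incidence matrix of a projective plane, this hypothesis holds, while the approximate rank and the public-coin partition number of $W$, at error $1/3$, are $\Omega(\sqrt n)$.

| Mask pattern | $2^{R_\epsilon(W)}$ | Overhead | Ref. |
|---|---|---|---|
| Projective plane | $n^{\Theta(1)}$ | $\Theta(1)$ | Thm. 4 |
| Disjointness | $n^{\Theta(1)}$ [KS92] | $2^{\Theta(\sqrt{\log n})}$ | Thm. 3 |
| $\ell_\infty$ band, $2\le p<N$ | $2^{\Omega(m)}$ | $2^{\Theta(\sqrt m)}$ | Thm. 3 |
| $\ell_1$ band, $m/2\le p<N$ | $2^{\Omega(m)}$ | $2^{\Theta(m)}$ | Thm. 3 |

*Table 1: The overhead of zero-filling for small fixed $\epsilon$.*

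#### 1.2.2 Superlinear Dependence on the Target Rank

One might hope to estimate the overhead by testing small $k$. Our last example rules this out. The VC dimension of $W$ is that of the family of its column supports.

**Theorem 5.**

1. If $W$ has VC dimension at most $d$, where $d\ge1$, then (1) holds whenever $r\ge k(Ck/\epsilon^2)^d$, for an absolute constant $C$.
2. For every sufficiently large $d$ and infinitely many $k$, there are $n=k^{\Theta(d/\log d)}$, an $n\times n$ mask of VC dimension less than $2d$, and a matrix $A$ of rank at most $k$, such that zero-filling at every rank $r\le\sqrt n$ has cost greater than $\|A\|^2/20$.

#### 1.2.3 Connections to Communication Lower Bounds

Harrow [Har09] proposed entangling capacity as a lower bound on quantum communication, with a logarithmic loss for bounded error. Restricting $X$ to rank one gives the bound of Montanaro and Winter [MW06], which is related to quantum sampling [ASTVW03]. Paraashar and Saurabh [PS26] recently removed the logarithmic loss from that rank-one bound.

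Lemma 12 below shows that $E(W)$ is $O(1+Q)$, where $Q$ is the bounded-error quantum communication complexity. It is also at most logarithmic in the approximate rank. Theorem 4 shows that neither approximate rank nor the partition number characterizes the overhead.

### 1.3 Our Techniques

Zero-filling succeeds when masking moves little mass from the first $k$ singular directions to directions far beyond $k$. We measure position in the spectrum by the map $\Omega$ that replaces each singular value $\sigma$ with $\sigma\ln\sigma$.

This map is nonlinear, but on any four-dimensional space of matrices it is within $O(1)$ of a symmetric linear map. Consequently $E(W)/4$ equals, up to an additive constant, the size of the commutator of $\Omega$ with the mask. A small commutator prevents long moves in the spectrum, which gives Theorem 1. A dyadic decomposition of the commutator gives the converse.

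The map $\Omega$ is the matrix form of the Kalton–Peck map [KP79], and commutator estimates for such maps go back to Rochberg and Weiss [RW83]. Lemma 9 adapts the usual integral proof of the Davis–Kahan theorem [DK70]. Grouping a spectrum by logarithmic scale is also used to bound entangling rates in [VMV13].

### 1.4 Road Map

Section 2 relates the overhead to singular value tails. Sections 3 and 4 prove Theorems 1 and 2. Section 5 proves Theorems 3 and 4, and Section 6 proves Theorem 5.

## 2 Preliminaries

### 2.1 Notation and Conventions

We use the trace inner product, the operator norm $\|\cdot\|_{op}$, and the Schatten norms $\|\cdot\|_{S_p}$. The all-ones matrix is $J$. We write $x=y\pm z$ for $|x-y|\le z$.

Put $PX=W\circ X$, $\bar P=I-P$ and $U=2P-I$. Then $P$ is an orthogonal projection and $U$ is an orthogonal involution. Hence $|H(UX)-H(X)|\le E(W)$ for unit $X$. Also $E(\bar W)=E(W)$. Padding with zeros shows that passing to a submatrix cannot increase $E$.

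Let $X_r$ be a best rank-$r$ approximation of $X$, and let $\mathrm{tail}_r(X)=\|X-X_r\|$. We use the following standard facts freely:
$$\langle X,X_r\rangle=\|X_r\|^2,\qquad \langle X,X-X_r\rangle=\mathrm{tail}_r(X)^2,$$
$$\|X-X_r\|_{op}\le \|X\|/\sqrt r,\qquad |\langle M,Y\rangle|\le\sqrt{\operatorname{rank}M}\,\|M\|\,\|Y\|_{op}.$$

### 2.2 Singular Value Tails

For $s\ge0$, let $\beta(s)$ be the supremum of $\mathrm{tail}_r(W'\circ L)$ over $W'\in\{W,\bar W\}$, integers $k\ge1$ and $r\ge e^sk$, and matrices $L$ of rank at most $k$ with $\|L\|\le1$. The function $\beta$ is nonincreasing, is at most $1$, and vanishes for $s\ge\ln n$. Put $\mathcal B=\int_0^\infty\beta(s)\,ds$.

**Lemma 6.**

(a) If $\mathrm{tail}_r(PL)\le\epsilon\|L\|/4$, then (1) holds for this $L$ and $r$, and every $A$.

(b) If $A=L\neq0$, then zero-filling at rank $r$ has cost at least $\mathrm{tail}_r(PL)^4/\|L\|^2$.

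(c) $\beta\big(\ln(2\kappa_\epsilon^0(W))\big)\le\epsilon^{1/4}$.

*Proof.* Let $B=PA$ and $T=B-Z$. Then $\mathrm{cost}(Z)=\|PT\|^2\le\|T\|^2\le\|B\|^2$.

(a) Let $\gamma=\|B-PL\|$. If $\gamma\ge\|B\|$ we are done. Otherwise $\|PL\|\le2\|B\|$, so $\|L\|^2\le4\nu$, where $\nu=\|B\|^2+\|\bar PL\|^2$. Since $\|T\|\le\gamma+\mathrm{tail}_r(PL)$,
$$\|T\|^2-\gamma^2\le\tfrac\epsilon4\|L\|\cdot2\|B\|\le\epsilon\nu.$$

(b) We have $\|T\|^2=\langle T,PL\rangle=\langle PT,L\rangle\le\|PT\|\,\|L\|$.

(c) Let $K=\kappa^0_\epsilon(W)$. By (b), $\mathrm{tail}_{Kk}(PL)\le\epsilon^{1/4}\|L\|$ whenever $\operatorname{rank}L\le k$. Since $\bar PL=L-PL$, the same bound holds for $\mathrm{tail}_{2Kk}(\bar PL)$. ∎

## 3 Bicriteria Approximation from Entangling Capacity

Write singular value decompositions as $X=\sum_i\sigma_ie_i$ and $Y=\sum_j\tau_jf_j$. Here $\sigma_i,\tau_j>0$, and $e_i=u_iv_i^T$ and $f_j=u'_jv_j'^T$ are unit rank-one matrices. Define
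$$\Omega X=\sum_i(\sigma_i\ln\sigma_i)\,e_i,\qquad [X,Y]=\langle P\,\Omega X,Y\rangle-\langle PX,\Omega Y\rangle,\qquad \Gamma=\sup_{\|X\|,\|Y\|\le1}|[X,Y]|.$$
For unit $X$ we have $H(X)=-2\langle X,\Omega X\rangle$.

**Lemma 7 (Near Symmetry).** If $\|X\|,\|Y\|\le1$, then $\langle\Omega X,Y\rangle=\langle X,\Omega Y\rangle\pm1$.

*Proof.* The difference is $\sum_{i,j}\sigma_i\tau_j\ln(\sigma_i/\tau_j)\,c_{ij}$, where $c_{ij}=\langle u_i,u'_j\rangle\langle v_i,v'_j\rangle$. By Cauchy–Schwarz and Bessel's inequality, every row and column of $(|c_{ij}|)$ has sum at most $1$. Now use $\sigma\tau|\ln(\sigma/\tau)|\le(\sigma^2+\tau^2)/2$. ∎

**Lemma 8 (Capacity as a Commutator).** $\Gamma=E(W)/4\pm12$.

*Proof.* Write $E=E(W)$. For unit $X$, substituting $P=(U+I)/2$ and applying Lemma 7 gives
$$2[X,UX]=\tfrac12\big(H(UX)-H(X)\big)\pm1.$$
Hence $\Gamma\ge E/4-1/2$.

For the other direction, fix $X,Y$ in the unit ball. The space $V=\mathrm{span}(PX,\bar PX,PY,\bar PY)$ contains $X$ and $Y$, is invariant under $P$, and has dimension at most $4$. Choose an orthonormal basis $(b_i)$ of $V$. Define a symmetric linear map $\Lambda:V\to V$ by
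$$\langle\Lambda b_i,b_j\rangle=\tfrac12\big(\langle\Omega b_i,b_j\rangle+\langle b_i,\Omega b_j\rangle\big).$$

Let $S=\sum s_ib_i$ and $T=\sum t_jb_j$ lie in the unit ball. Then $\sum|s_i|\le2$ and $\sum|t_j|\le2$. Two applications of Lemma 7 give
$$\langle\Omega S,T\rangle=\sum_jt_j\langle S,\Omega b_j\rangle\pm2=\sum_{i,j}s_it_j\langle b_i,\Omega b_j\rangle\pm2=\langle\Lambda S,T\rangle\pm4.\tag{2}$$

Thus $|\langle(U\Lambda U-\Lambda)S,S\rangle|\le E/2+8$ for every unit $S\in V$. The map $U\Lambda U-\Lambda$ is symmetric, so this bounds its operator norm. It follows that $\|P\Lambda-\Lambda P\|_{op}\le E/4+4$. Finally, (2) gives $[X,Y]=\langle(P\Lambda-\Lambda P)X,Y\rangle\pm8$. ∎

**Lemma 9.** $\beta(s)\le(E(W)+55)/s$ for all $s>0$.

*Proof.* Since $E(\bar W)=E(W)$, it suffices to treat $W$. Let $\|L\|\le1$, $\operatorname{rank}L\le k$ and $r\ge e^sk$. Put $\rho=\mathrm{tail}_r(PL)$. Since $e^{-s/8}\le3/s$, we may assume $\rho\ge e^{-s/8}$.

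The unit matrix $Y=(PL-(PL)_r)/\rho$ satisfies $\langle PL,Y\rangle=\rho$. Its singular values are at most $b=e^{-3s/8}/\sqrt k$. Let $X$ be the part of the SVD of $L$ with singular values at least $a=e^{-s/8}/\sqrt k$. Then $\|L-X\|\le e^{-s/8}$, so
$$\rho\le\langle PX,Y\rangle+3/s.$$

For $t\ge0$ put $x_i=(a/\sigma_i)^t$ and $y_j=(\tau_j/b)^t$, which lie in $(0,1]$. The matrices $X(t)=\sum_i\sigma_ix_ie_i$ and $Y(t)=\sum_j\tau_jy_jf_j$ lie in the unit ball. Define
$$\phi(t)=\sum_{i,j}\sigma_i\tau_j(\tau_j/\sigma_i)^t\langle Pe_i,f_j\rangle=e^{-st/4}\langle PX(t),Y(t)\rangle .$$
Differentiating the first expression gives
$$-e^{st/4}\phi'(t)=\sum_{i,j}\sigma_ix_i\,\tau_jy_j\,(\ln\sigma_i-\ln\tau_j)\langle Pe_i,f_j\rangle .$$

Replacing $\ln\sigma_i$ by $\ln(\sigma_ix_i)$ and $\ln\tau_j$ by $\ln(\tau_jy_j)$ turns the right side into $[X(t),Y(t)]$. Each replacement changes it by at most $1/e$, because $|x\ln x|\le1/e$ on $(0,1]$. Hence $|\phi'(t)|\le(\Gamma+1)e^{-st/4}$.

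Since $\phi(t)\to0$, integration and Lemma 8 give
$$\langle PX,Y\rangle=\phi(0)\le4(\Gamma+1)/s\le(E(W)+52)/s.\qquad∎$$

*Proof of Theorem 1.* Apply Lemma 9 with $s=4(E(W)+55)/\epsilon$. Then apply Lemma 6(a) to $W$ and to $\bar W$. ∎

## 4 Lower Bounds

We first show that large capacity forces large tails. We then turn large tails into instances on which the heuristic fails.

### 4.1 From Capacity to Tails

**Lemma 10.** $E(W)=O(1+\mathcal B)$.

*Proof.* By Lemma 8 it suffices to bound $[X,Y]$ for $X,Y$ in the unit ball. For $a\in\mathbb Z$, let $X^a$ be the part of the SVD of $X$ with singular values in $(e^{-a-1},e^{-a}]$. Define $Y^b$ in the same way. Since $\|\Omega X+\sum_aaX^a\|\le1$, and likewise for $Y$,
$$[X,Y]=\sum_{a,b}(b-a)\langle PX^a,Y^b\rangle\pm2 .$$

By symmetry it suffices to bound the sum $S$ over $a<b$. Each such pair has $b-a$ integers $z$ with $a\le z<b$. Therefore
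$$S=\sum_{z\in\mathbb Z}\ \sum_{u,v\ge1}\langle PX^{z+1-u},Y^{z+v}\rangle .$$
Partition the pairs $(u,v)$ into the rectangles $[\ell,2\ell)\times[1,2\ell)$ and $[1,\ell)\times[\ell,2\ell)$, for $\ell=1,2,4,\dots$.

Fix $z$ and one rectangle. Its contribution is $\langle PX',Y'\rangle$, where $X'$ and $Y'$ are sums of fewer than $2\ell$ consecutive pieces. Suppose $X'\ne0$. If $a_0$ is the largest index occurring in $X'$, every index in $Y'$ is at least $a_0+\ell$. Hence
$$k:=\operatorname{rank}X'\le e^{2a_0+2}\|X'\|^2,\qquad\|Y'\|_{op}\le e^{-a_0-\ell}.$$
Splitting $PX'$ at rank $r=\lceil e^\ell k\rceil\le2e^\ell k$ gives
$$|\langle PX',Y'\rangle|\le\beta(\ell)\|X'\|\|Y'\|+\sqrt r\,\|X'\|\|Y'\|_{op}\le\beta(\ell)\|X'\|\|Y'\|+4e^{-\ell/2}\|X'\|^2 .$$

For a fixed rectangle, $\sum_z\|X'\|^2\le2\ell$ and $\sum_z\|Y'\|^2\le2\ell$. Cauchy–Schwarz now gives
$$|S|\le\sum_{\ell=1,2,4,\dots}4\ell\big(\beta(\ell)+4e^{-\ell/2}\big)\le8\mathcal B+O(1),$$
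where we used $\ell\beta(\ell)\le2\int_{\ell/2}^\ell\beta$. ∎

### 4.2 From Tails to Hard Instances

Lemma 6(c) loses a fourth power. To avoid this loss, we feed the tail itself to the heuristic.

**Lemma 11.** If $K\ge\max\{2,\kappa^\pm_\epsilon(W)\}$ is an integer, then
$$\beta(8\ln K)\le5\epsilon+5\beta(\ln K)^2+3/K.$$

*Proof.* Put $b=\beta(\ln K)$. Let $\|L\|\le1$, $\operatorname{rank}L\le k$ and $r\ge K^8k$. By symmetry it suffices to bound $\rho=\mathrm{tail}_r(PL)$, and we may assume $\rho\ge1/K$.

The unit matrix $Y=(PL-(PL)_r)/\rho$ has $\langle Y,PL\rangle=\rho$ and $\|Y\|_{op}\le K/\sqrt r$. Thus
$$|\langle Y,M\rangle|\le\|M\|/K\quad\text{whenever }\operatorname{rank}M\le K^4k.\tag{3}$$

We first find a good competitor. Let $F=(PL)_{Kk}$ and $G=L-F$. Then
$$PL-F=PG-\bar PF .$$
The two terms on the right are orthogonal, so each has norm at most $b$. By (3), the left side has inner product at least $\rho-1/K$ with $Y$. Hence one of the choices $(W',M)=(W,G)$ and $(W',M)=(\bar W,-F)$ satisfies
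$$2\langle Y,W'\circ M\rangle\ge\rho-1/K,\qquad\|W'\circ M\|\le b,\qquad\|M\|\le2,\qquad\operatorname{rank}M\le K^2k .$$

Consider the instance with data $Y$ and mask $W'$, and put $B=W'\circ Y$. Then
$$\mathrm{cost}(M)\le\|B\|^2-\rho+1/K+b^2.$$

Let $Z=B_{K^3k}$ be the output of zero-filling. Splitting $W'\circ Z$ at rank $K^4k$ and using (3),
$$\|Z\|^2=\langle B,Z\rangle=\langle Y,W'\circ Z\rangle\le(b+1/K)\|Z\|.$$
Consequently
$$\mathrm{cost}(Z)\ge\|B\|^2-2\langle B,Z\rangle\ge\|B\|^2-2(b+1/K)^2.$$

Since $K\ge\kappa_\epsilon(W')$, guarantee (1) gives $\mathrm{cost}(Z)\le\mathrm{cost}(M)+5\epsilon$. Therefore $\rho\le5\epsilon+5b^2+4/K^2+1/K$. This proves the lemma, as $K\ge2$. ∎

*Proof of Theorem 2.* By Lemma 6(c),
$$\mathcal B=\int_0^1\big|\{s:\beta(s)>\delta\}\big|\,d\delta\le\ln2+\int_0^1\ln\kappa^0_{\delta^4}\,d\delta .$$
With Lemma 10, this proves the second inequality.

For the first, put $\eta(s)=\inf\{\epsilon\in(0,1]:\kappa^\pm_\epsilon\le e^s\}$. The set is nonempty because $\kappa_1^\pm=1$. By Fubini's theorem,
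$$\mathcal I:=\int_0^1\ln\kappa^\pm_\epsilon\,d\epsilon=\int_0^\infty\eta(s)\,ds.$$
Lemma 6(c) gives $\beta(s+\ln2)^4\le\eta(s)$, so $\int\beta^4\le\mathcal I+\ln2$.

For $s\ge\ln2$, apply Lemma 11 with $K=\lceil e^s\rceil\le e^{2s}$ to get
$$\beta(16s)\le5\eta(s)+5\beta(s)^2+3e^{-s}.$$
Integrating yields $\mathcal B/16\le5\mathcal I+5\int\beta^2+O(1)$.

Every $x\ge0$ satisfies $x^2\le x/160+160^2x^4$. Hence $5\int\beta^2\le\mathcal B/32+O(1+\mathcal I)$. Since $\mathcal B$ is finite, we obtain $\mathcal B=O(1+\mathcal I)$, and Lemma 10 finishes the proof. ∎

## 5 Applications of the Main Theorems

### 5.1 Bounds at a Fixed Error

Theorem 2 bounds an average over $\epsilon$. To deduce a bound at constant $\epsilon$, we must show that very small errors contribute little. Define
$$\mu(M)=\sup_{X\ne0}\|M\circ X\|_{S_{4/3}}/\|X\|_{S_{4/3}}.$$
This is a norm, and $\mu(M\circ M')\le\mu(M)\mu(M')$. The indicator of a combinatorial rectangle has $\mu\le1$. We use two known facts.

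- Triangular truncation is bounded on $S_{4/3}$, uniformly in the dimension (Macaev's theorem, see [GK70]). Every *comparison matrix* $\mathbf 1[a_i\le b_j]$ or $\mathbf 1[a_i<b_j]$ is a permuted submatrix of a triangular pattern. It therefore has $\mu\le C_0$, for an absolute constant $C_0$.
- The factorization norm $\gamma_2$ satisfies $\mu(M)\le\gamma_2(M)\le\sqrt{\operatorname{rank}M}\,\max_{i,j}|M_{ij}|$ [AHJ87, LMSS07].

Let $\tilde\mu(W)=2+\min\{\mu(M):|M_{ij}-W_{ij}|\le1/3\text{ for all }i,j\}$. The acceptance probabilities of a $Q$-qubit protocol form a matrix with $\gamma_2\le2^{O(Q)}$ [LS09]. So $\ln\tilde\mu(W)=O(1+Q)$.

**Lemma 12.** For every $W$,
$$\ln\kappa^\pm_\epsilon=O\big(\ln\tilde\mu\cdot\ln(2/\epsilon)\big)\qquad\text{and}\qquad E(W)=O(\ln\tilde\mu).$$
Moreover, for each $D$ there is $\epsilon_0>0$ with the following property. If $\ln\tilde\mu\le D\cdot E(W)$, then $\ln\kappa^0_\epsilon\ge cE(W)/2-1$ for all $\epsilon\le\epsilon_0$.

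*Proof.* Let $M$ attain the minimum in $\tilde\mu$. The entries of $(3M+J)/5$ lie in $[0,2/5]$ where $W=0$ and in $[3/5,1]$ where $W=1$. Apply to them the majority polynomial $\sum_{j>t/2}\binom tjx^j(1-x)^{t-j}$, with $t=O(\ln(2/\epsilon))$. By Hoeffding's inequality, the result $M'$ is entrywise within $\epsilon/8$ of $W$. By submultiplicativity, $\mu(M')\le(1+2\mu(M))^t$.

Every $X$ satisfies $\mathrm{tail}_r(X)\le r^{-1/4}\|X\|_{S_{4/3}}$. If $\operatorname{rank}L\le k$, then $\|L\|_{S_{4/3}}\le k^{1/4}\|L\|$. Thus
$$\mathrm{tail}_r(PL)\le\big(\epsilon/8+\mu(M')(k/r)^{1/4}\big)\|L\|.$$
The same argument applies to $\bar W$ with $J-M'$. Lemma 6(a) gives the first claim, and Theorem 2 then gives the second.

For the last claim, the first lets us choose $\delta_0$, depending only on $D$, so that $\int_0^{\delta_0}\ln\kappa^0_{\delta^4}\,d\delta\le cE(W)/2$. The rest of the integral is at most $\ln\kappa^0_{\delta_0^4}$. Apply Theorem 2 and take $\epsilon_0=\delta_0^4$. ∎

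To prove Theorem 3, it now suffices to give an upper bound on $\ln\tilde\mu$ and a lower bound on $E$ of the same order.

### 5.2 Disjointness and $\ell_\infty$ Bands

*Proof of Theorem 3(1).* Both masks are an OR of $m$ binary matrices $F_i$ with $\mu(F_i)=O(1)$. For disjointness each $F_i$ is a rectangle. For the band it is a sum of two comparison matrices.

We use the Chebyshev approximation of OR [NS94]. Put $F=\frac1m\sum_iF_i$ and $h=\lceil\sqrt{2m}\rceil$. The Chebyshev polynomial $T_h$ satisfies $T_h(1+1/m)\ge1+h^2/m\ge3$. Hence the entrywise expression
$$M=1-\frac{T_h(1+1/m-F)}{T_h(1+1/m)}$$
is within $1/3$ of $W$. The recurrence $T_{j+1}=2xT_j-T_{j-1}$ gives $\mu(M)\le2^{O(h)}$. So $\ln\tilde\mu=O(\sqrt m)$.

For the lower bound, first note that the band contains the disjointness mask. In each coordinate, encode absence by $2$. Encode presence by $1$ for rows and by $p+1$ for columns. It therefore suffices to treat disjointness.

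Let
$$x=\frac1{\sqrt3}\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad X=x^{\otimes m}.$$
The unit matrix $X$ is supported on disjoint pairs, so $PX=0$. Singular values multiply under tensor products, so
$$\Omega X=\sum_{i=1}^mx^{\otimes(i-1)}\otimes\Omega x\otimes x^{\otimes(m-i)}.$$

Since $x$ is symmetric and $2\times2$, we have $\Omega x=\alpha x+\omega I$ for scalars $\alpha,\omega$. Its two eigenvalues are nonzero and differ in absolute value, so $\omega\ne0$. The lower right entry of $\Omega x$ is $\omega$.

Applying $P$ to the $i$-th summand leaves a matrix of norm $|\omega|$, supported on pairs whose intersection is exactly $\{i\}$. These supports are disjoint, so $\|P\,\Omega X\|=|\omega|\sqrt m$. Taking $Y$ to be the unit multiple of $P\,\Omega X$ gives $\Gamma\ge|\omega|\sqrt m$. By Lemma 8, $E(W)\ge4|\omega|\sqrt m-48$. Now apply Lemma 12. ∎

The factor $\sqrt m$ reflects the entanglement spread of a tensor power [HW03]. Since $E(W)=O(1+Q)$, the calculation also recovers Razborov's quantum lower bound for disjointness [Raz03].

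### 5.3 $\ell_1$ Bands

The lower bound combines a singular value computation in the style of pattern matrices [She11] with the spectral sensitivity [ABKRT21] of majority.

*Proof of Theorem 3(2).* Split the pairs $(x,y)$ according to the $2^m$ sign patterns of $x-y$, counting zero as positive. This writes $W$ as a sum of $2^m$ entrywise products of $m+1$ comparison matrices. Hence $\ln\tilde\mu=O(m)$.

For the lower bound, let $h$ be the largest odd integer with $4h<m$, and put
$$G'=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad G=G'\otimes\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$
Encode row $a$ of $G$ by the indicator vector of $\{a\}$. Encode column $b$ by that of $\{a:G_{ab}=-1\}$. These vectors in $\{0,1\}^4$ have $\ell_1$ distance $2+G_{ab}$.

Use $h$ such blocks, shifted into $[N]^4$, and one further coordinate that adds $p-2h$ to every distance. Keep the remaining coordinates constant. Then $2W-1$ contains the submatrix $\big(f(G_{a_1b_1},\dots,G_{a_hb_h})\big)_{a,b}$, where $f:\{\pm1\}^h\to\{\pm1\}$ is majority.

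For $g:\{\pm1\}^h\to\mathbb R$ with $\mathbb E g^2=1$, define
$$X_g=4^{-h}\big(g(G_{a_1b_1},\dots,G_{a_hb_h})\big)_{a,b}=\sum_{S\subseteq[h]}\hat g(S)\bigotimes_{i=1}^h\begin{cases}G/4&i\in S,\\J/4&i\notin S.\end{cases}$$
The rows and columns of $G$ sum to zero. So different summands have orthogonal row spaces and orthogonal column spaces. The nonzero singular values of $G/4$ are $1/\sqrt2$, twice. Thus $X_g$ is a unit matrix, and
$$H(X_g)=\mathrm{Ent}(g)+\mathrm{Inf}(g)\ln2,$$
where $\mathrm{Ent}(g)=-\sum_S\hat g(S)^2\ln\hat g(S)^2$ and $\mathrm{Inf}(g)=\sum_S|S|\hat g(S)^2$.

The same construction with the submatrix $G'$, normalized by $2^{-h}$, has entropy $\mathrm{Ent}(g)$. In both constructions $U$ replaces $g$ by $fg$. Subtracting the two entropy changes gives
$$\big(\mathrm{Inf}(fg)-\mathrm{Inf}(g)\big)\ln2\le2E(W).$$

Let $z^i$ be $z$ with coordinate $i$ flipped, and recall that $\mathrm{Inf}(g)=\frac14\sum_i\mathbb E(g(z)-g(z^i))^2$. Take $g$ to be the normalized indicator of the two middle layers of the cube. Each point of these layers has $(h+1)/2$ neighbors in the other layer, so
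$$\mathrm{Inf}(fg)-\mathrm{Inf}(g)=\sum_i\mathbb E\big[g(z)g(z^i)\mathbf 1[f(z)\ne f(z^i)]\big]=\frac{h+1}2 .$$
Hence $E(W)=\Omega(m)$, and Lemma 12 applies. ∎

### 5.4 Projective Planes

We extend the leverage score argument in the appendix of [MMW21] to masks with many zeros per column. It uses the following result [CLM+15, Lemma 1]. If $\operatorname{rank}L\le k$ and $\eta>0$, there is a diagonal matrix $D$ with diagonal entries in $[0,1]$, at most $k/\eta$ of them different from $1$, such that the projection $\Pi$ onto the column space of $DL$ has $\Pi_{ii}\le\eta$ for all $i$.

*Proof of Theorem 4.* Put $B=PA$ and $\eta=\epsilon/16$. As in Lemma 6(a), we may assume $\|PL\|\le2\|B\|$. Choose $D$ and $\Pi$ as above, and call row $i$ *good* if $D_{ii}=1$.

Let $S_j$ be the set of zeros of column $j$ of $W$. Two distinct rows lie together in at most one $S_j$. Therefore
$$\sum_j\ \sum_{i\ne i'\in S_j}\Pi_{ii'}^2\le\|\Pi\|^2\le k .$$
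Call column $j$ *good* if its inner sum is at most $\eta^2$. At most $k/\eta^2$ columns are not good.

For a good column, the principal submatrix of $\Pi$ on $S_j$ has operator norm at most $2\eta$. So column $j$ of $DL$ has at most a $2\eta$ fraction of its squared norm on $S_j$. Summing over good rows and good columns,
$$\sum_{i,j\text{ good}}\bar W_{ij}L_{ij}^2\le\frac{2\eta}{1-2\eta}\|PL\|^2\le\epsilon\|B\|^2.$$

Let $L'$ equal $L$ where the row and column are both good, and equal $B$ elsewhere. Its rank is at most $k+k/\eta+k/\eta^2\le768k/\epsilon^2$. Hence
$$\mathrm{cost}(Z)\le\|B-L'\|^2\le\mathrm{cost}(L)+\epsilon\|B\|^2.$$
Theorem 2 now gives $E(W)=O(1)$.

For a plane of order $q$, we have $n=q^2+q+1$ and $\bar W\bar W^T=qI+J$. Thus $F=\bar W-\frac{q+1}nJ$ has operator norm $\sqrt q$. Its entries sum to zero, and its positive entries sum to $q^2(q+1)\ge nq/2$. Any $M$ entrywise within $1/3$ of $\bar W$ therefore has $\langle M,F\rangle\ge nq/6$. This gives
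$$\|M\|_{S_1}\ge n\sqrt q/6 .$$

Since $\|M\|\le4n/3$, we get $\operatorname{rank}M\ge q/64$. Complementing changes the rank by at most one. Finally, a binary matrix partitioned into $t$ monochromatic rectangles has $S_1$ norm at most $n\sqrt t$, and so does any average of such matrices. A distribution over such partitions with error $1/3$ therefore needs $t\ge q/36$. ∎

## 6 Masks of Bounded VC Dimension

*Proof of Theorem 5(1).* Let $L\neq0$ have rank at most $k$, and let $\Pi$ project onto its column space. The numbers $\nu_i=\Pi_{ii}/\operatorname{rank}L$ form a probability distribution, and $L_{ij}^2\le k\nu_i\sum_{i'}L_{i'j}^2$.

By Haussler's packing theorem [Hau95], there are at most $e(d+1)(2e/\eta)^d$ columns of $W$ such that every column differs from one of them on a set of $\nu$-measure at most $\eta$. Replace each column by such a representative, obtaining $W'$. Then
$$\|(W-W')\circ L\|^2\le k\eta\|L\|^2,\qquad\operatorname{rank}(W'\circ L)\le k\cdot e(d+1)(2e/\eta)^d .$$
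Take $\eta=\epsilon^2/(16k)$ and apply Lemma 6(a). ∎

The lower bound uses random tensor products, an idea that Alon and Szegedy [AS99] used to construct nearly orthogonal sets. We build a low-rank matrix whose mass lies almost entirely on a $K_{d,d}$-free graph, and then mask a random half of that graph.

**Lemma 13.** Let $d\ge9$ and $s=200d^5$. Let $x_1,\dots,x_d$ be uniform in $\{\pm s^{-1/2}\}^s$ and let $y_1,\dots,y_d$ be standard Gaussian in $\mathbb R^s$, all independent. Then $\mathbb E\prod_{i,j}|\langle x_i,y_j\rangle|\le1$.

*Proof.* Condition on the $x_i$, and let $\Sigma$ be their Gram matrix. The conditional expectation is $(\mathbb E\prod_i|g_i|)^d$, where $g\sim N(0,\Sigma)$.

Suppose $\|\Sigma-I\|_{op}\le0.1$. Then the density of $g$ is at most $(1.1/0.9)^{d/2}$ times that of $N(0,1.1I)$. Thus
$$\mathbb E\prod_i|g_i|\le\left(\frac{1.21}{0.9}\cdot\frac2\pi\right)^{d/2}\le\frac12 .$$

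Otherwise some off-diagonal entry of $\Sigma$ exceeds $0.1/d$ in absolute value. By Hoeffding's inequality this has probability at most $d^2e^{-d^3}$. In this case Hölder's inequality gives $\mathbb E\prod_i|g_i|\le d^{d/2}$. The total is at most $\frac12+d^2e^{-d^3}d^{d^2/2}\le1$. ∎

*Proof of Theorem 5(2).* Fix a large $d$, put $s=200d^5$, and let $t\to\infty$. Set
$$k=s^t,\qquad\theta=1.2^t,\qquad n=\lfloor\theta^{d/3}\rfloor=k^{\Theta(d/\log d)} .$$
For $d$ large enough, both $k$ and $3^t$ are $o(\sqrt n)$.

Draw independent vectors $x_i^\ell$ and $y_j^\ell$ as in Lemma 13, for $i,j\in[n]$ and $\ell\in[t]$. Put
$$A_{ij}=\prod_{\ell=1}^t\langle x_i^\ell,y_j^\ell\rangle .$$
This is an inner product of tensors in dimension $s^t$, so $\operatorname{rank}A\le k$. Each entry is distributed as a product of $t$ independent standard Gaussians. Hence $\mathbb E|A_{ij}|\le0.8^t$, $\mathbb EA_{ij}^2=1$ and $\mathbb EA_{ij}^4=3^t$.

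Let $\xi$ be a matrix of independent uniform signs, independent of $A$. Set $W_{ij}=0$ exactly when $|A_{ij}|>\theta$ and $\xi_{ij}=-1$. The following four properties hold together with probability $1-o(1)$.

1. *$W$ has no $d\times d$ all-zero submatrix.* By Lemma 13, the product of $|A_{ij}|$ over a fixed $d\times d$ submatrix has expectation at most $1$. Markov's inequality and a union bound give failure probability at most $n^{2d}\theta^{-d^2}=o(1)$.

2. *$\|A\|^2=(1+o(1))n^2$.* Entries that share no row or column are independent. So the variance of $\|A\|^2$ is at most $2n^33^t=o(n^4)$.

3. *The entries with $|A_{ij}|\le\theta$ have total squared mass $o(n^2)$.* Its expectation is at most $n^2\theta\,\mathbb E|A_{ij}|\le0.96^tn^2$.

4. *$\|\xi\circ A\|_{S_4}^4=o(n^{7/2})$.* Expand the trace and average over $\xi$. Only terms with a repeated row or a repeated column survive. So the expectation is at most $2n^33^t$.

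Fix such an outcome. If $2d$ rows were shattered, then $2^d\ge d$ distinct columns would vanish on the same $d$ rows. This contradicts property 1, so the VC dimension is less than $2d$.

For $r\le\sqrt n$, properties 2 and 4 give
$$\mathrm{tail}_{r+k}(\xi\circ A)^2\ge\|A\|^2-\sqrt{r+k}\,\|\xi\circ A\|_{S_4}^2=(1-o(1))\|A\|^2 .$$
By property 3, $PA$ is within $o(n)$ of $\frac12(A+\xi\circ A)$. Since $\operatorname{rank}A\le k$, it follows that $\mathrm{tail}_r(PA)\ge(\frac12-o(1))\|A\|$. By Lemma 6(b), zero-filling has cost at least $(\frac1{16}-o(1))\|A\|^2$. ∎

## 7 Open Questions

Our characterization averages over the error and loses a factor $\log\log n$. It would be useful to know which masks, beyond those covered by Lemma 12, have overhead $2^{\Theta(E(W))}$ at a fixed error.

Theorem 1 keeps the term $\|\bar W\circ L\|^2$ and is specific to the Frobenius norm. The bound of [MMW21] holds for all entrywise norms, and we do not know the right measure for $\ell_1$ or $\ell_0$.

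Finally, Theorem 5 leaves a factor $\log d$ in the exponent of $k$.
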